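# A Short Proof that Markovian Coupling Fails for the Jerrum-Sinclair Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Anil Kumar and Ramesh proved that there are bipartite graphs on which the Jerrum-Sinclair chain for perfect and near perfect matchings mixes in polynomial time, while every Markovian coupling, even one that depends on its history, needs exponential time. We give a short proof of their theorem. Adding a dummy vertex to each side turns states into permutations and moves into transpositions. If $d$ is the Hamming distance between the two coupled permutations, then on suitable dense graphs the expectation of $1-2^{-d}$ loses at most an exponentially small fraction of its value in each step. The lower bounds on coupling time and on hitting times both follow from this inequality.

## 1 Introduction

Broder [4] proposed sampling the perfect matchings of a bipartite graph by a random walk on its perfect and near perfect matchings. His analysis used *Coupling* [1], which bounds the mixing time by the time two copies of the chain take to meet. Mihail [10] found a flaw in that analysis. Jerrum and Sinclair [9] then used *Conductance* to prove that a variant of the chain mixes rapidly whenever near perfect matchings outnumber perfect ones by at most a polynomial factor.

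**Coupling versus Conductance.** Anil Kumar and Ramesh [2, 3] showed that *Markovian* couplings, which may use the past but not the future, cannot recover this result. On a suitable graph with $n+n$ vertices and polynomial mixing time, every such coupling needs $2^{\Omega(n)}\ln\frac1\epsilon$ steps to meet with probability $1-\epsilon$.

Their proof tracks the size of the symmetric difference of the two matchings. While small, this quantity usually drifts upwards. However, when both matchings miss the same vertices, it can fall, and a coupling can keep it from rising. In [2], each distance layer is therefore split into two classes, and five lemmas bound the transitions among the classes. The joint chain is then modified twice and its walks are counted. Hitting times require a separate series of transformations. The journal version [3], as presented in Guruswami's survey [6, Section 8], keeps the classes and the transition estimates. It finishes with a submartingale inequality for the process observed at selected times.

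**Our Result.** We give a simpler proof of the same theorem. For every sufficiently large $n$, we obtain a bipartite graph on $n+n$ vertices on which the chain mixes in polynomial time and every Markovian coupling, history-dependent or not, obeys the following bounds.

1. If one copy starts from any distribution and the other, independently, from the stationary distribution, then the coupling time is at least $2^{n/1000-5}\ln\frac1\epsilon-1$ for all $0<\epsilon<1$ (Theorem 1).
2. From any two distinct states, the expected time to meet is at least $2^{n/1000-5}$ (Theorem 2).

The simplification has two parts.

**Bounding Transition Probabilities.** We pair unmatched vertices with dummy vertices and include these pairs in the distance. Additions, deletions and swaps then become a single operation, and one short lemma replaces the enumeration of joint moves. Moreover, the new distance *cannot* fall when both matchings miss the same vertices, so these states are no longer an obstacle.

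**Bounding Coupling Time and Hitting Times.** As a result, one inequality holds at every joint state and for every history. Iterating it gives both bounds, including the factor $\ln\frac1\epsilon$. No modified chain, time change or martingale tail bound is needed.

**Borrowed Ideas.** The source of the drift is that of [2]. In a dense graph with dissimilar neighbourhoods, $O(d)$ moves bring the copies closer, whereas $\Omega(n)$ moves of one copy cannot be imitated by the other. Completing a matching with extra vertices is a standard device. The resulting operation is the switch, studied for example in [5]. Exponential potentials go back to the gambler's ruin problem; see Hajek [7]. Our contribution is the choice of distance and the one-step analysis it allows.

**Road-map.** Section 2 defines couplings and the chain, and Section 3 supplies the graph. Section 4 analyses one step of a coupling. Sections 5 and 6 deduce the two bounds. Section 7 adapts the proof to one-sided moves.

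## 2 Preliminaries

Let $G$ be a bipartite graph with $m$ edges and sides $V_1,V_2$ of size $n$. Write $N(v)$ for the neighbourhood of $v$. A *near perfect* matching has $n-1$ edges, and its two unmatched vertices are its *holes*. The *states* are the perfect and near perfect matchings of $G$, and $\pi$ is the uniform distribution on states. Throughout, $n$ is sufficiently large, and
$$p=\frac1{2m},\qquad r=\frac n{1000},\qquad \eta=2^{4-r}\le\frac12 .$$

### 2.1 The Markovian Coupling Method

A *Markovian coupling* of a chain is a process $(X_t,Y_t)$ on pairs of states with the following property. Given the joint history up to time $t$, the state $X_{t+1}$ is distributed as one step of the chain from $X_t$, and $Y_{t+1}$ as one step from $Y_t$. The joint law of the two steps may depend on the history in any way, so the *Time-Variant* couplings of [2] are included.

Let $T$ be the first time at which $X_t=Y_t$. The *coupling time* $t_\epsilon$ is the least $t$ with $\Pr(T>t)\le\epsilon$, or $\infty$ if there is none. The *hitting time* from $(x,y)$ is $\mathbf E\,T$ for the process started at $(x,y)$. Nothing after time $T$ will matter.

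### 2.2 The Jerrum-Sinclair Chain

The chain has three kinds of *moves*.

1. From a perfect matching, *delete* an edge.
2. From a near perfect matching whose holes are adjacent, *add* the edge between them.
3. From a near perfect matching, *swap* in an edge joining a hole to a matched vertex, and remove the old edge at that vertex.

Each available move is made with probability $p$. With the remaining probability the chain stays where it is.

Jerrum and Sinclair [9] proved the following. Suppose $G$ has a perfect matching, and has at most $q$ times as many near perfect matchings as perfect ones. Then, from any state, the chain comes within total variation distance $\epsilon$ of $\pi$ in time polynomial in $n$, $q$ and $\ln\frac1\epsilon$. As in [2], this result supplies the rapid mixing. Our lower bounds do not use it.

## 3 Existence of the Graph

**Lemma 1.** *For all sufficiently large $n$, there is a bipartite graph $G$ on $n+n$ vertices in which*

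1. *every vertex has degree at least $2n/3$, and*
2. *$|N(a)\setminus N(c)|\ge n/6$ for all distinct vertices $a,c$ on the same side.*

**Proof:** Include each edge independently with probability $3/4$. The $2n^2$ quantities above are binomial with $n$ trials and mean $3n/4$ or $3n/16$. Each mean exceeds the required value by at least $n/48$. By Hoeffding's inequality [8], such a variable falls $\delta n$ below its mean with probability at most $e^{-2\delta^2n}$. So some condition fails with probability at most $2n^2e^{-2n/48^2}$, which tends to $0$. ∎

From now on, $G$ is any graph with these two properties. The next lemma is standard for dense graphs (see [4, 9] for the ratio). It shows that the chain on $G$ mixes in polynomial time.

**Lemma 2.** *$G$ has at least $(n/3)^{\lfloor n/3\rfloor}$ perfect matchings, and at most $n^2$ times as many near perfect matchings as perfect ones.*

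**Proof:** Match the first $k=\lfloor n/3\rfloor$ vertices of $V_1$ in turn, with at least $n/3$ choices for each. The remaining graph has $n-k$ vertices per side and minimum degree at least $2n/3-k\ge(n-k)/2$. It therefore has a perfect matching, by Hall's theorem.

Next, take a near perfect matching with holes $a\in V_1$ and $b\in V_2$. If they are adjacent, add $(a,b)$. Otherwise, since both have degree above $n/2$, some matching edge $(u,v)$ has $v\in N(a)$ and $u\in N(b)$. Replace it by $(a,v)$ and $(u,b)$. In either case, the resulting perfect matching and the pair $(a,b)$ determine the original matching. ∎

## 4 The Coupling Process for the Graph

**States as Permutations.** Add a dummy vertex to each side. We write both as $*$, since position in an ordered pair tells them apart. Extend a perfect matching by the pair $(*,*)$. Extend a near perfect matching with holes $a\in V_1$, $b\in V_2$ by the pairs $(a,*)$ and $(*,b)$. Each state is now a set of $n+1$ disjoint pairs, at most two of which contain a star. The moves read as follows.

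| Move | Pairs broken | Pairs created |
|---|---|---|
| delete $(u,v)$ | $(*,*),\ (u,v)$ | $(*,v),\ (u,*)$ |
| add $(a,b)$ | $(a,*),\ (*,b)$ | $(a,b),\ (*,*)$ |
| swap in $(a,v)$ | $(a,*),\ (u,v)$ | $(a,v),\ (u,*)$ |
| swap in $(u,b)$ | $(*,b),\ (u,v)$ | $(*,v),\ (u,b)$ |

Thus every move is a *switch*: it breaks two pairs and exchanges their right ends. At least one of the broken pairs contains a star.

**The Distance.** For extended states $x,y$, put
$$d(x,y)=|x\setminus y|=|y\setminus x|=n+1-|x\cap y| .$$
This is zero exactly when $x=y$. A switch changes it by at most $2$, so a step of a coupling changes it by at most $4$.

**Initial Distribution.** A uniformly random state is usually far from any given state.

**Lemma 3.** *If $x$ is any state and $Y$ has distribution $\pi$, then $\mathbf E\,2^{-d(x,Y)}\le\eta$.*

**Proof:** Given $x$, a state $y$ is determined by the set $y\setminus x$. There are $(n+1)^2$ possible pairs, so at most $(n+2)^{2r}$ states lie within distance $r$ of $x$. By Lemma 2,
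$$\mathbf E\,2^{-d(x,Y)}\le 2^{-r}+(n+2)^{2r}(n/3)^{-\lfloor n/3\rfloor}=2^{-r}+n^{-\Omega(n)}\le\eta .\qquad ∎$$

### 4.1 Bounds on a Single Transition

Fix states $x,y$, and let $(x',y')$ be the result of one step of any coupling. Write $d=d(x,y)$ and $d'=d(x',y')$. Call the pairs in $x\cap y$ *common*. Call a move of either copy *rare* if it breaks no common pair.

**Lemma 4.** *If neither copy makes a rare move, then $d'\ge d$. If, in addition, at least one copy moves and no pair is created by both, then $d'\ge d+1$.*

**Proof:** We may assume that some copy moves, so that at least one common pair is lost. Any pair created by either copy shares exactly one vertex with a common pair, and hence lies in neither $x$ nor $y$. It therefore lies in $x'\cap y'$ only if both copies create it.

If no pair is created by both, then $d'\ge d+1$. If one is, then $d'\ge d$. If two are, the two switches are identical, so two common pairs are lost and $d'=d$. ∎

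**Lemma 5.** *If $d\le r$, then $\mathbf E\,2^{-d'}\le2^{-d}$.*

**Proof:** If $x$ and $y$ are both perfect, or have the same holes, then all their starred pairs are common. No move is rare, and Lemma 4 gives $d'\ge d$.

Otherwise, let $R$ be the event that some copy makes a rare move. A rare move of $x$ is determined by a starred pair of $x$ and a pair of $x\setminus y$, so there are at most $2d$ such moves. The same holds for $y$. Hence $\Pr(R)\le4dp$. In each of the two remaining cases we find an event $S$ such that
$$\Pr(S)\ge pn/7\qquad\text{and}\qquad d'\ge d+1\ \text{ on } S\setminus R .$$

*Exactly one state, say $y$, is perfect.* Then $y$ has $n$ moves. The state $x$ has a move for each edge meeting one of its holes, and there are at least $4n/3-1$ such edges. Let $S$ be the event that $x$ moves and $y$ does not. Then $\Pr(S)\ge p(n/3-1)\ge pn/7$, and Lemma 4 gives $d'\ge d+1$ on $S\setminus R$.

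*Both states are near perfect.* By symmetry between the sides, assume that their holes in $V_1$ differ. Call these $a$ for $x$ and $c$ for $y$. Let $S$ be the event that $x$ swaps in an edge $(a,v)$ with $v\in N(a)\setminus N(c)$. At most one such $v$ is a hole of $x$, so $\Pr(S)\ge p(n/6-1)\ge pn/7$.

This swap breaks $(a,*)$ and an edge $(u,v)$, and creates $(a,v)$ and $(u,*)$. Outside $R$ the edge $(u,v)$ is common, because $(a,*)$ is not. Then $y$ can create neither new pair:

- To create $(a,v)$, it would have to break its pairs at $a$ and at $v$, and neither contains a star.
- To create $(u,*)$, it would have to break $(u,v)$ and $(c,*)$. This would also create $(c,v)$, which is not an edge of $G$.

So Lemma 4 again gives $d'\ge d+1$ on $S\setminus R$.

Finally, $d'\ge d$ outside $R$ and $d'\ge d-4$ always. Therefore
$$2^{d-d'}\le1-\tfrac12\mathbf 1_S+16\cdot\mathbf 1_R .$$
The expectation of the right side is at most $1-p(n/14-64d)$, which is at most $1$ for $d\le n/1000$. ∎

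## 5 Bounding the Coupling Time

**Lemma 6.** *For every Markovian coupling of the chain on $G$, every initial distribution and every integer $t\ge0$,*
$$\Pr(T>t)\ge(1-\eta)^t\left(1-\mathbf E\,2^{-d(X_0,Y_0)}\right).$$

**Proof:** Put $g_t=1-2^{-d(X_t,Y_t)}$ for $t\le T$, and $g_t=0$ for $t>T$. Then $0\le g_t\le\mathbf 1_{\{T>t\}}$. We claim that
$$\mathbf E\,[\,g_{t+1}\mid\text{history up to time }t\,]\ge(1-\eta)\,g_t .$$
If $T\le t$, both sides are zero. If $T>t$ and $d(X_t,Y_t)\le r$, the left side is at least $g_t$, by Lemma 5. If $T>t$ and $d(X_t,Y_t)>r$, the next distance exceeds $r-4$, so $g_{t+1}\ge1-\eta$. This proves the claim, and hence $\Pr(T>t)\ge\mathbf E\,g_t\ge(1-\eta)^t\,\mathbf E\,g_0$. ∎

**Theorem 1.** *Let $n$ be sufficiently large and let $G$ be as in Lemma 1. The Jerrum-Sinclair chain on $G$ mixes in polynomial time. However, for every distribution $\pi_1$ on states, every Markovian coupling started from $\pi_1\times\pi$, and every $0<\epsilon<1$,*
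$$t_\epsilon\ \ge\ 2^{n/1000-5}\ln\tfrac1\epsilon\ -\ 1 .$$

**Proof:** Rapid mixing follows from Lemma 2 and the result quoted in Section 2.2. By Lemmas 3 and 6, and since $\eta\le1/2$,
$$\Pr(T>t)\ge(1-\eta)^{t+1}\ge e^{-2\eta(t+1)} .$$
So $\Pr(T>t)\le\epsilon$ forces $t+1\ge\frac1{2\eta}\ln\frac1\epsilon=2^{r-5}\ln\frac1\epsilon$. ∎

In [2], the process takes one further step after time $T$, into a sink. With that convention the term $-1$ disappears.

## 6 Bounding the Hitting Times

**Theorem 2.** *Let $n$ be sufficiently large and let $G$ be as in Lemma 1. For every Markovian coupling of the Jerrum-Sinclair chain on $G$, the hitting time from any pair of distinct states is at least $2^{n/1000-5}$.*

**Proof:** The initial distance is at least $1$. By Lemma 6,
$$\mathbf E\,T=\sum_{t\ge0}\Pr(T>t)\ge\frac12\sum_{t\ge0}(1-\eta)^t=\frac1{2\eta}=2^{r-5}.\qquad ∎$$

## 7 Conclusions

Once the distance accounts for the holes, the theorem of Anil Kumar and Ramesh reduces to an estimate for one step of the coupling.

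They ask in [2] whether their result extends to Broder's original chain, where swaps take place only at the hole in $V_1$. Consider the chain on $G$ with swaps restricted in this way, each remaining move having the same probability $p>0$. The lower bounds of Theorems 1 and 2 hold for this chain too. Only the cases in the proof of Lemma 5 need to be revisited.

1. Every move now breaks the pair whose right end is $*$. So no move is rare if $x$ and $y$ are both perfect or have the same hole in $V_1$.
2. Suppose $y$ is perfect and $x$ has the hole $a\in V_1$. Then $x$ has $|N(a)|\le5n/6$ moves, by the second property in Lemma 1, while $y$ has $n$. Take $S$ to be the event that $y$ moves and $x$ does not. Its probability is at least $pn/6$.
3. If both states are near perfect, with different holes in $V_1$, the argument is unchanged.
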